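# The Order and Size of Universal Incidence Networks on Convex Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Incidence networks process a geometric object through sparse tensors indexed by its faces. We determine how large these tensors must be for the networks to be universal on convex polytopes. In dimension $d$ the least tensor order is $(1+o(1))\log_2 d$, and so is the Weisfeiler–Leman dimension of face lattices. If every entry is indexed by mutually incident faces, the least order is exactly $d$. We also give the trade-off between these two extremes. No choice of order or of input-dependent sparsity achieves polynomial cost: on polytopes with $n$ faces, the optimal number of non-zero entries is $n^{\Theta(\log\log n)}$. The lower bounds hold for simplicial polytopes without attributes, even when the network can read Euclidean distances.

## 1. Introduction

Albooyeh, Bertolini and Ravanbakhsh (2019) proposed to learn on meshes and polytopes by pooling and broadcasting over incidence tensors. One object has many such tensors, for example node-edge, face-face or node-edge-face, and each gives a different network. The networks are efficient because they store only faces that are present in the object. This raises a basic question: which tensors are enough to learn every equivariant function of a polytope, and at what cost?

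We answer this question in every dimension. All logarithms are to base 2.

| Tensors allowed | Resource | Needed for universality |
|---|---|---|
| arbitrary tuples of faces | order | $(1+o(1))\log d$ |
| mutually incident faces, $d\ge3$ | order | exactly $d$ |
| unions of chains of $\ell\ge\log d$ faces | number of chains | $\log d/\log(\ell+1)+O(1)$ |
| any order, any computed sparsity | non-zero entries | $n^{\Theta(\log\log n)}$ |

The logarithmic upper bound comes from a property of face lattices. A flag is a maximal chain of faces, and one well-chosen face can bisect all gaps of a partially known flag at once.

The lower bounds are harder because polytopes are rigid. An isomorphism is determined by the image of one flag, and for $d\geq 3$ the boundary has no non-trivial connected covering. Moreover, one index of a tensor can hold any subset of a simplicial facet. The usual hard instances for equivariant networks hide bits in swaps of pairs of nodes. Inside a facet, a single face containing one node of each pair exposes all of these bits.

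We instead hide each bit in the *sign* of a permutation of $m$ nodes. Seeing the sign requires ordering these nodes completely. This takes $\log m$ subsets, and any tensor that does it has at least $m!/2$ non-zero entries. We then build convex polytopes that impose an inconsistent system of parity constraints on many such signs.

## 2. Related Works

**EQUIVARIANT AND TOPOLOGICAL NETWORKS.** Networks on node tensors are universal when their order grows with the number of nodes (Maron et al., 2019; Keriven & Peyré, 2019). Bodnar et al. (2021) introduced a Weisfeiler–Leman (WL) test for cell complexes, and Akbari et al. (2026) study higher-order tests and their logics. Eitan et al. (2025) show that message passing confuses certain tori, cylinders and Möbius strips, and that tensors of unrestricted order separate all complexes. These works do not determine the order needed on polytopes. We pass from separation to approximation in the standard way (Azizian & Lelarge, 2021).

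**POLYTOPE ISOMORPHISM.** Planar graphs, and hence the graphs of 3-polytopes, have WL dimension at most 3 (Kiefer et al., 2019). Kaibel & Schwartz (2003) decide polytope isomorphism in polynomial time in bounded dimension. They prove it graph isomorphism complete in general when only node-facet incidences are given. For full face lattices, the best bound on the order that we know of is $d+O(1)$, obtained by marking a flag. We know of no earlier lower bound that grows with $d$.

The positive half of Theorem 4.4 adapts the argument of Dress (1987) that a tiling of a simply connected manifold is determined by its Delaney symbol. Schulte & Williams (2015) used subdivisions of barycentric chambers to prescribe the symmetry group of a polytope.

**LOWER BOUNDS FROM SYMMETRY.** Our parity constraints follow Cai, Fürer & Immerman (1992). Moving a defect inside a large component follows that paper and Dawar & Richerby (2007). Bounding the cost of a symmetric computation by orbit sizes appears in Blass et al. (1999) and Dawar & Wilsenach (2020). The new ingredients here are the encoding of bits by signs and its realization in convex polytopes.

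## 3. Polyhedra

We start with $d=3$, where the obstruction can be seen by hand.

**Example 1.** Let $C=\{1,2,3\}$. Triangulate a disk with boundary $C$ and interior nodes $z$, $z_x$ and $z_{xy}=z_{yx}$, using the triangles
$$\{x,y,z_{xy}\},\qquad \{x,z_x,z_{xy}\},\qquad \{z,z_x,z_{xy}\}\qquad (x\ne y\in C).$$
Put a low pyramid on $\{z,z_x,z_{xy}\}$ for $(x,y)=(1,2),(2,3),(3,1)$. The result is a *cap* shaped like a propeller. The reversed pairs give its mirror image. Gluing two caps along $C$ gives a convex polyhedron with 23 nodes. Equal and opposite handedness give non-isomorphic polyhedra.

Message passing between incident faces cannot tell them apart. A message from one cap to the other crosses a node or an edge of $C$. That face is fixed by a reflection of $C$, so the message cannot carry the handedness.

An incident node-edge *pair* of $C$ is fixed by no reflection. Pooling a node-edge-face tensor onto such pairs therefore lets a network compare the two caps. The next section extends both observations to all dimensions.

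## 4. Polytopes of Any Dimension

### 4.1. Incidence Networks

All polytopes are convex, and a face is identified with its set of nodes. The faces of a $d$-polytope $P$, including $\emptyset$ and $P$, form a lattice with meet $\wedge$ and join $\vee$. Its cardinality $n$ is at least $2^{d+1}$. See Ziegler (1995) for the standard facts about face lattices used below.

Tensors are indexed by the *proper* faces, those other than $\emptyset$ and $P$. A *chain* is a set of proper faces totally ordered by inclusion. A *flag* is a maximal chain, and it has $d$ faces. Faces may carry real attribute vectors. An *isomorphism* is a lattice isomorphism that preserves attributes.

A tensor of order $k$ is a real function on $k$-tuples of proper faces. Tensors of order one are *face-vectors*.

**Definition 1 (Network).** A network is a finite sequence of tensors, each of which is an input or is computed from earlier ones. The inputs are the attribute channels, the all-ones vector, the vector of dimensions, and the incidence matrix $I(\delta,\delta')=\mathbf 1[\delta\subseteq\delta']$. Writing $s,s',s''$ for possibly empty tuples, the operations are:

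1. permuting indices;
2. pooling, $Z(s)=\sum_\delta X(s,\delta)$;
3. products, $Z(s,s',s'')=X(s,s')\,Y(s',s'')$;
4. masked entrywise maps, $Z(s)=M(s)\,\phi(X_1(s),\dots,X_r(s))$, where $M$ is an earlier tensor and $\phi$ is a ReLU multilayer perceptron.

A network *distinguishes* two polytopes if one of its order-zero tensors differs on them.

Broadcasting is a product with the all-ones vector or with a mask. The network may compute its own masks, so sparsity can depend on the input.

**Definition 2 (Cost).** The *order* of a network is the largest order of its tensors. Its *size* on $P$ is the largest number of non-zero entries in one of its tensors. It has *type* $(t,\ell)$ if the faces indexing any non-zero entry can always be covered by $t$ chains of at most $\ell$ faces each.

Every network of order $k$ has type $(k,1)$. A node-edge-face tensor has type $(1,3)$.

**Definition 3 (Universality).** Consider a finite family of $d$-polytopes, a compact set of attributes on each, and a continuous isomorphism-equivariant map from these inputs to face-vectors. A class of networks is *universal on $d$-polytopes* if it uniformly approximates every such map.

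Invariant functions are included as constant face-vectors. By pooling the output, we see that a universal class defined by bounds on cost distinguishes any two non-isomorphic $d$-polytopes.

**All our lower bounds hold in a stronger model**, in which $\phi$ is an arbitrary function that also receives the Euclidean congruence class of the tuple $s$.

The model covers both kinds of layer considered by Albooyeh et al. (2019).

- A masked layer for independent permutations of the indices (Hartford et al., 2018) consists of poolings, products with the mask and an entrywise map. It incurs no additional cost.
- A masked layer for permutations of the nodes has the form
$$Z(s)=M(s)\sum_{s'}w(s,s')X(s'),\tag{1}$$
where $w$ depends only on how the faces in $s$ and $s'$ overlap. In the stronger model this is an outer product, an entrywise map and pooling. It at most doubles the order and the number of chains, and at most squares the size.

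### 4.2. Order & Sparsity

The power of type $(t,\ell)$ is governed by $(\ell+1)^t$, the number of cells into which $t$ chains of $\ell$ sets can cut a set.

> **Theorem 4.1.** There is an absolute constant $\gamma$ such that the following hold for all $t,\ell\ge1$.
>
> (a) If $d+1\le(\ell+1)^t$, then networks of type $(t+2,\ell)$ and order at most $t\ell+2$ are universal on $d$-polytopes.
>
> (b) If $d\ge\gamma\, t(\ell+1)^t$, then there are two non-isomorphic simplicial $d$-polytopes, without attributes, that no network of type $(t,\ell)$ distinguishes.

Part (a) is proved in Appendix A. The polytopes for all lower bounds are built in Appendix B and analyzed in Appendix C.

> **Corollary 4.2.** The least order $k(d)$ at which networks are universal on $d$-polytopes satisfies
> $$\log d-\log\log d-O(1)\ \le\ k(d)\ \le\ \lceil\log(d+1)\rceil+2 .$$
> The same bounds hold for the largest WL dimension of the face lattice of a $d$-polytope.

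**Example 2.** In dimension 1000, order 12 suffices, however many faces the polytopes have. In any dimension, four chains of $\lceil\sqrt d\,\rceil$ faces suffice. For $\ell\ge\log d$, Theorem 4.1 determines the least number of chains up to an additive constant.

### 4.3. Size

A bound on the order does not by itself exclude efficient networks, because a tensor of very high order may be very sparse. The next theorem shows that sparsity can save at most a constant factor in the exponent.

> **Theorem 4.3.**
>
> (a) For every $d$, there is a universal class of networks whose size on each $d$-polytope with $n$ faces is at most $n^{\log\log n+3}$.
>
> (b) For infinitely many $n$, there are two non-isomorphic simplicial polytopes of the same dimension, with $n$ faces each, for which the following holds. Every network that distinguishes them, of any order, depth and number of channels, has size at least
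> $$n^{(1/2-o(1))\log\log n}$$
> on one of them.

Part (a) follows from Corollary 4.2 and $d+1\le\log n$. Part (b) is proved in Appendix C.

### 4.4. Tensors of Mutually Incident Faces

Tensors supported on single chains are the natural choice in low dimension. For fixed $d$, their cost is linear in the number of flags. Here the threshold is exact.

> **Theorem 4.4.** Let $d\ge3$.
>
> (a) Networks of type $(1,d)$ and order $d$ are universal on $d$-polytopes.
>
> (b) There are two non-isomorphic simplicial $d$-polytopes that no network of type $(1,d-1)$ distinguishes.

The proofs are in Appendices A and C. Part (a) needs only masked pooling and broadcasting on the flag tensor, together with entrywise maps. On this tensor, therefore, no expressive power is lost by relaxing the automorphism group to a product of symmetric groups. Adding the layers (1) lowers the threshold by at most one (Remark C.2).

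## 5. Conclusion and Future Work

In each fixed dimension, the flag tensor gives a universal network, and no shorter chains do. As the dimension grows, logarithmically many unconstrained faces are necessary and sufficient, and every universal incidence network has superpolynomial size.

Two gaps remain: the additive $\log\log d$ in Corollary 4.2, and the factor of two in the exponent of Theorem 4.3. Our upper bounds also do not control the depth or number of channels needed for a given accuracy.

## A. Proofs of the Upper Bounds

### A.1. From Separation to Approximation

**Lemma A.1.** Fix bounds on the type and order. Suppose that whenever all computable face-vectors agree at $(P,\delta)$ and $(P',\delta')$, some isomorphism $P\to P'$ maps $\delta$ to $\delta'$. Then the class is universal.

*Proof.* The computable face-vectors form an algebra of continuous functions on the compact space of triples (polytope, attributes, face). This algebra contains the constants. By the Stone–Weierstrass theorem, its closure contains every continuous function that agrees at all points the algebra does not separate. Equivariant targets have this property by hypothesis. ∎

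To check the hypothesis, we may fix $P$ and $P'$ together with their attributes. Tensors then take finitely many values, so a perceptron can realize any entrywise function exactly.

### A.2. A Few Faces Generate a Flag

In this subsection faces may be improper. Fix a flag and write it as
$$\emptyset=F_0\subset F_1\subset\dots\subset F_{d+1}=P.$$
For a face $K$, define
$$J(K)=\{i\in[d+1]: K\wedge F_i\not\subseteq F_{i-1}\}.$$

**Lemma A.2.**

(i) For every face $G$ and every $J\subseteq J(G)$, there is a face $K\subseteq G$ with $J(K)=J$.

(ii) If $i\le j\le k$ and $J(K)\cap(i,k]=(i,j]$, then $F_j=(K\wedge F_k)\vee F_i$.

*Proof.* (i) We construct faces $K_i\subseteq G\wedge F_i$, starting from $K_0=\emptyset$. For $i\notin J$, put $K_i=K_{i-1}$.

For $i\in J$, the interval $[K_{i-1},G\wedge F_i]$ is the face lattice of a polytope, so its top element is the join of its atoms. The top element is not contained in $F_{i-1}$. Hence some atom is not contained in $F_{i-1}$, and we take it as $K_i$.

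In both cases $K_i\wedge F_{i-1}=K_{i-1}$. Put $K=K_{d+1}$. Downward induction gives $K\wedge F_i=K_i$ for all $i$, so $J(K)=J$.

(ii) We have $K\wedge F_k=K\wedge F_j$. For $h\in(i,j]$, the face $F_h$ covers $F_{h-1}$, so $(K\wedge F_h)\vee F_{h-1}=F_h$. Therefore $(K\wedge F_j)\vee F_i$ contains $F_i,F_{i+1},\dots,F_j$ in turn. It is also contained in $F_j$. ∎

**Lemma A.3.** If $d+1\le(\ell+1)^t$, there are $t$ chains of at most $\ell$ faces that, together with $\emptyset$ and $P$, generate every $F_i$ under meets and joins.

*Proof.* Suppose the indices of the $F_i$ generated so far cut $(0,d+1]$ into gaps of length at most $(\ell+1)^r$. Initially this holds with $r=t$.

Cut each gap into $\ell+1$ consecutive, possibly empty pieces of length at most $(\ell+1)^{r-1}$. Let $J_h$ be the union, over all gaps, of the first $h$ pieces. Starting from $J(P)=[d+1]$, Lemma A.2(i) gives faces
$$K^{\ell}\supseteq\dots\supseteq K^{1}\qquad\text{with } J(K^h)=J_h.$$
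By Lemma A.2(ii), adding this chain generates the flag faces at all new cut points. After $t$ steps, every gap has length one. ∎

### A.3. Proof of Theorem 4.1(a)

For a flag $\Phi$ and $0\le i<d$, let $r_i\Phi$ be the unique other flag that differs from $\Phi$ only in dimension $i$. The resulting graph on flags is connected.

Given a tuple $s$ of *marked* faces, run color refinement as follows. The initial color of $\delta$ records its attributes, its dimension, and its inclusions in both directions with each marked face. Each round appends the multisets of colors below and above $\delta$.

Let $s$ list the proper faces supplied by Lemma A.3. We claim that all proper faces of $P$ receive different stable colors. Call a face *pinned* if its stable color is unique, and regard $\emptyset$ and $P$ as pinned. The stable color of any face determines its inclusions with each pinned face.

The marked faces are pinned. The meet of two pinned faces is the only face of its dimension below both, so it is pinned. The same holds for joins. Hence all faces of one flag are pinned.

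Now suppose that the faces of $\Phi$ are pinned. Exactly two faces lie strictly between its faces of dimensions $i-1$ and $i+1$. One of them is pinned, so the other is too. Thus the faces of $r_i\Phi$ are pinned, and the claim follows by connectivity.

A network can run this refinement for all markings $s'$ that have the same chain structure as $s$. The mask of these markings is a product of incidence matrices and all-ones vectors. Colors are stored as indicator tensors $X(s',\delta)$. One round consists of products with $I$, pooling and entrywise maps. The type is $(t+2,\ell)$, and the order is at most $t\ell+2$.

Fix $(P,\delta)$ and $(P',\delta')$. Run as many rounds as $P$ and $P'$ have faces in total. By pooling, compute the indicator that $s'$ has the same color histogram as $s$. Multiply it by the indicator of the color of $\delta$, and pool over $s'$.

The resulting face-vector is positive at $(P,\delta)$. If it is positive at $(P',\delta')$, then some marking of $P'$ produces the same colors, each exactly once, and gives $\delta'$ the color of $\delta$. The coloring is stable on the disjoint union, so matching equal colors is an isomorphism. Lemma A.1 applies. ∎

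### A.4. Proof of Theorem 4.4(a)

The indicator of flags is a product of incidence matrices and indicators of dimension, and it can be built within type $(1,d)$. Let $X$ be a tensor supported on flags. Pooling index $i$ and multiplying by the flag indicator gives $X+X\circ r_i$. Hence $X\circ r_i$ is computable.

The attributes of the faces of a flag are also computable. So is the length $2m_{ij}(\Phi)$ of the cycle through $\Phi$ that alternates $r_i$ and $r_j$: pool the flag indicator over indices $i,j$ and broadcast back.

Call two flags of $P$ or $P'$ *equivalent* if all computable flag tensors agree on them. Equivalence is preserved by each $r_i$. Equivalent flags have the same attributes and the same numbers $m_{ij}$.

Suppose all face-vectors agree at $(P,\delta)$ and $(P',\delta')$. Take a flag $\Phi$ containing $\delta$. The indicator of its equivalence class is computable. Pooling it onto the index of dimension $\dim\delta$ shows that some equivalent flag $\Phi'$ contains $\delta'$.

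The flag graph, with its alternating cycles filled in, is the 2-skeleton of the cell complex dual to the barycentric subdivision of $\partial P$. It is simply connected because $d\ge3$. So any word $w$ with $w\Phi=\Phi$ reduces to the empty word by inserting and deleting subwords $r_ir_i$ and $(r_ir_j)^{m_{ij}}$, where $m_{ij}$ is evaluated at the current flag.

The corresponding walk from $\Phi'$ visits equivalent flags, so these moves do not change its endpoint either. Hence $w\Phi'=\Phi'$. By symmetry, $w\Phi\mapsto w\Phi'$ is a well-defined bijection on flags that commutes with every $r_i$.

Faces of dimension $i$ correspond to orbits of $\langle r_j:j\ne i\rangle$. Two faces are incident exactly when their orbits meet. We therefore obtain an isomorphism mapping $\delta$ to $\delta'$, and Lemma A.1 applies. ∎

## B. Polytopes That Encode Signs

### B.1. Caps

The *stellar subdivision* of a simplicial complex at a face $F$, with $|F|\ge2$, adds a node $x$. It replaces each face $F\sqcup R$ by the faces $\{x\}\cup F'\cup R$ with $F'\subsetneq F$.

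Stellar subdivisions of simplicial polytopes are polytopes (Ewald & Shephard, 1974). With the origin in the interior, place $x$ at $1+\varepsilon$ times the barycenter of $F$, for small $\varepsilon>0$. Several faces, no two of which lie in a common face, can be subdivided in one round with a common $\varepsilon$.

Let $z$ be a node, and let $C$ be a set of at least three other nodes. Assume that $\{z\}\cup S$ is a face for every $S\subsetneq C$. Fix a reference ordering of $C$. A *cap with base $C$ and parity $p\in\mathbb F_2$* is built in two steps.

**Step 1.** In decreasing order of $|S|$, subdivide every face $\{z\}\cup S$ with $\emptyset\ne S\subseteq C$. Call the new node $z_S$, and put $z_\emptyset=z$. Faces treated in the same round lie in no common face, because their union is no longer a face.

Each subdivision cones $z_S$ over $S$ and over the faces $\{z\}\cup S'$ with $S'\subsetneq S$, which are treated later. Consequently, the faces containing some $z_S$ at the end are
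$$\{z_{S_1},\dots,z_{S_k}\}\cup T,\qquad S_1\subsetneq\dots\subsetneq S_k,\qquad T\cap C\subseteq S_1,\tag{2}$$
where $z\notin T$ and $\{z\}\cup S_k\cup T$ was a face before Step 1.

**Step 2.** For an ordering $\omega$ of $C$, let
$$F_\omega=\{z_S:S\ne C\text{ is an initial segment of }\omega\}.$$
By (2), this is a face, and no face contains two of them. Subdivide $F_\omega$ for every $\omega$ of parity $p$, and call the new node $w_\omega$.

The nodes of the cap are the $z_S$ and the $w_\omega$. A permutation $\sigma$ of $C$ acts by $z_S\mapsto z_{\sigma S}$ and $w_\omega\mapsto w_{\sigma\omega}$. It changes the parity exactly when it is odd.

**Lemma B.1.**

(i) A face that is present for only one parity is not fixed by any non-trivial permutation of $C$.

(ii) The nodes of a cap induce a connected graph. If an isomorphism $f$ maps a cap and its base onto a cap and its base, then $f(w_\omega)=w_{f\omega}$.

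*Proof.* (i) Such a face contains $w_\omega$ or $F_\omega$ for exactly one $\omega$. A permutation that fixes the face must fix this ordering.

(ii) Step 2 removes no edges, since $|F_\omega|\ge3$. The node $z_\emptyset$ is adjacent to all other nodes of the cap. The neighbors of $z_S$ in $C$ are exactly the elements of $S$. The node $w_\omega$ has no neighbor in $C$, and it is adjacent to $z_S$ exactly when $S$ is an initial segment of $\omega$. These properties identify first the $z_S$ with $S\neq\emptyset$, then $z_\emptyset$, and then each $w_\omega$. ∎

### B.2. Many Caps on a Simplex

Let $H=(V,E)$ be a connected simple regular graph with $q\ge4$ vertices. Let $m\ge4$ be even, and let $d+1\ge q+m|E|$.

Take a regular $d$-simplex centered at the origin, with node set $\Omega$. In $\Omega$, choose disjointly an ordered *class* $C_e$ of $m$ nodes for each $e\in E$, and a node $a_v$ for each $v\in V$. Put
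$$C_v=\bigcup_{e\ni v}C_e .$$
Order $C_v$ by concatenating its classes. Since $m$ is even, the order of concatenation does not affect parities.

For $c\in\mathbb F_2^V$, define the polytope $P_c$ as follows. Subdivide each facet $\Omega\setminus\{a_v\}$ with a new node $z^v$. Then build a cap at $z^v$ with base $C_v$ and parity $c_v$. No proper face meets two caps. In each round, use the same $\varepsilon$ for all caps and all $c$, so that the position of a node does not depend on $c$.

The group $\Sigma=\prod_e\operatorname{Sym}(C_e)$ acts by isometries, and
$$\sigma P_c=P_{c+\partial\sigma},\qquad(\partial\sigma)_v=\sum_{e\ni v}\operatorname{par}(\sigma_e),\tag{3}$$
where $\operatorname{par}\in\mathbb F_2$ is the parity of a permutation. We write $c+u$ for $c$ with coordinate $u$ flipped.

**Lemma B.2.** If $\sum_vc_v=\sum_vc'_v$, then $P_{c'}=\sigma P_c$ for some $\sigma\in\Sigma$. Otherwise $P_c$ and $P_{c'}$ are not isomorphic.

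*Proof.* One transposition in each class along a path of $H$ flips exactly the two ends of the path. Since $H$ is connected, this proves the first statement.

Let $f:P_c\to P_{c'}$ be an isomorphism. All caps have the same number $\mu$ of nodes. The nodes of $\Omega$ are pairwise adjacent, and by (2) every node of $\Omega\setminus(C_v\cup\{a_v\})$ is adjacent to all of cap $v$. Thus a node of $\Omega$ has at most $2\mu$ non-neighbors, while a node of a cap has at least $(q-1)\mu\ge3\mu$.

So $f$ preserves $\Omega$. It permutes the caps, which are the components of the remaining graph. Write $v\mapsto f(v)$ for this permutation.

The base $C_v$ consists of the nodes of $\Omega$ adjacent to some but not all nodes of cap $v$. Hence $f(C_v)=C_{f(v)}$. The classes are the non-empty intersections of two different bases, so $f$ maps classes to classes.

Let $p_e$ be the parity of $f|_{C_e}$ relative to the reference orderings. Lemma B.1(ii) gives
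$$c'_{f(v)}=c_v+\sum_{e\ni v}p_e.$$
Summing over $v$ counts each $p_e$ twice, so the total parities agree. ∎

## C. Proofs of the Lower Bounds

### C.1. Moving a Parity Defect

Write $X^c$ for the value of a tensor on $P_c$. All operations, including those of the stronger model, commute with isometries. By (3),
$$X^{c+\partial\sigma}(\sigma s)=X^c(s).\tag{4}$$

A tuple $s$ of faces *blocks* an edge $e$ of $H$ if no transposition in $C_e$ fixes every face of $s$. Let $B(s)$ be the set of blocked edges. It does not depend on $c$, it satisfies $B(\sigma s)=B(s)$, and it can only grow when $s$ is extended.

Call $B\subseteq E$ *light* if $H-B$ has a component with more than $q/2$ vertices, and denote this component by $L(B)$. If $B$ is light and $B'\subseteq B$, then $B'$ is light and $L(B')\supseteq L(B)$. A tuple $s$ is light if $B(s)$ is.

Fix $u_0\in V$. Put $P=P_0$ and $P'=P_{0+u_0}$, which are non-isomorphic by Lemma B.2.

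**Lemma C.1.** Suppose that on $P$ and $P'$, every non-zero entry of every tensor of a network is at a light tuple. Then the network does not distinguish $P$ from $P'$.

*Proof.* By Lemma B.2 and (4), the hypothesis holds on every $P_c$.

Let $s$ be light and let $u\in L(B(s))$. Some edge at $u$ is not blocked, so a non-trivial permutation of $C_u$ fixes $s$. By Lemma B.1(i), $s$ is a tuple of faces of $P_c$ if and only if it is one of $P_{c+u}$. We prove by induction along the network that
$$X^c(s)=X^{c+u}(s)\tag{5}$$
for all $c$, all light tuples $s$ of $P_c$, and all $u\in L(B(s))$. The case of the empty tuple is the lemma.

The inputs and the congruence class of $s$ do not depend on $c$. So (5) holds for inputs, and it is preserved by entrywise maps and by permuting indices. It is preserved by products, because every subtuple of $s$ is light and its large component contains $u$.

It remains to treat pooling, $X(s)=\sum_\delta Y(s,\delta)$. For $B\supseteq B(s)$, let
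$$A_B^c=\sum_{\delta:\ B(s,\delta)=B}Y^c(s,\delta),$$
where $\delta$ ranges over proper faces of $P_c$. It suffices to show that $A_B^c=A_B^{c+u}$ for each $B$.

If $B$ is not light, both sums vanish. Otherwise choose $u'\in L(B)\subseteq L(B(s))$. The sums $A_B^c$ and $A_B^{c+u'}$ range over the same faces, and their terms agree by induction.

Now take a path from $u'$ to $u$ in $H-B(s)$. For each edge of the path, choose a transposition in its class that fixes $s$. Their product $\sigma$ fixes $s$ and maps $P_{c+u'}$ to $P_{c+u}$. By (4), the bijection $\delta\mapsto\sigma\delta$ gives $A_B^{c+u'}=A_B^{c+u}$. ∎

### C.2. Proof of Theorem 4.1(b)

There is an $h>0$ such that, for every sufficiently large even $q$, some simple cubic graph on $q$ vertices has at least $h|U|$ edges leaving each set $U$ of at most $q/2$ vertices (Bollobás, 1988). In such a graph, every set of fewer than $hq/2$ edges is light. Indeed, if all remaining components had at most $q/2$ vertices, summing their boundaries would give at least $hq/2$ deleted edges.

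Take such a graph $H$ with $q=O(t)$ and $hq/2>3t$. Let $m$ be the least even integer greater than $(\ell+1)^t$. Then $q+m|E|\le\gamma t(\ell+1)^t$ for an absolute constant $\gamma$, so the construction exists in dimension $d$.

Let $s$ be covered by $t$ chains of at most $\ell$ faces. A chain meets at most one cap, since its largest face does. Thus at most $3t$ edges of $H$ have an endpoint whose cap meets $s$.

For any other edge $e$, the group $\operatorname{Sym}(C_e)$ fixes all cap nodes that occur in $s$. The chains cut $C_e$ into at most $(\ell+1)^t<m$ cells. Two nodes share a cell, and their transposition fixes $s$.

Hence $|B(s)|\le3t$, and $s$ is light. Lemma C.1 applies. ∎

### C.3. Proof of Corollary 4.2

Set $\ell=1$ in Theorem 4.1. Use $t=\lceil\log(d+1)\rceil$ in part (a). For large $d$, use $t=\lfloor\log d-\log\log d-\log\gamma\rfloor$ in part (b).

The $k$-dimensional WL test has the distinguishing power of counting logic with $k+1$ variables (Cai et al., 1992). On two fixed polytopes, a network of order $k+1$ can evaluate any sentence of this logic, using pooling for quantifiers and entrywise maps for connectives. This gives the lower bound on the WL dimension.

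For the upper bound, Appendix A.3 shows that color refinement separates all faces after $\lceil\log(d+1)\rceil$ of them are marked. Refinement needs two further variables, and it recovers dimensions from the partial order. ∎

### C.4. Proof of Theorem 4.3(b)

Let $m$ tend to infinity through even values. Take
$$q=2\lceil\log^2m\rceil,\qquad H=K_q,\qquad d+1=q+m\binom q2 .$$
If $B$ is not light, each vertex has at least $q/2$ neighbors outside its component of $H-B$. Hence $|B|\ge q^2/4$.

We next describe the stabilizer of a tuple $s$ in $\Sigma$. A face contains at most one $w_\omega$, and at most one $z_S$ for each value of $|S|$. So $\sigma$ fixes the face exactly when it preserves each of the following sets:

- the intersection of the face with $\Omega$;
- every $S$ with $z_S$ in the face;
- every initial segment of $\omega$, if $w_\omega$ is in the face.

The stabilizer of $s$ is therefore the product of the symmetric groups on the cells of a partition that refines the classes. If $e\in B(s)$, all cells inside $C_e$ are singletons.

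It follows that $\prod_{e\in B(s)}\operatorname{Alt}(C_e)$ meets the stabilizer trivially. By (4), this group preserves every tensor $X^c$. A tensor that is non-zero at a tuple that is not light thus has at least
$$(m!/2)^{q^2/4}=2^{(1/2-o(1))\,d\log m}\tag{6}$$
non-zero entries. By Lemma C.1, any network that distinguishes $P$ from $P'$ has such a tensor on one of them.

Finally, we count faces. A single face blocks at most $q-1<q^2/4$ edges, so it is light. Applying Lemma C.1 to the network that pools the all-ones vector shows that $P$ and $P'$ have the same number $n$ of faces.

A proper face can be specified by a subset of $\Omega$, a cap, an ordering $\omega$ of its base, and a subset of $\{w_\omega\}\cup\{z_S:S\text{ is an initial segment of }\omega\}$. Therefore
$$2^{d+1}\le n\le 2+2^{d+1}\,q\,(qm)!\,2^{qm+2}.$$
Our choice of $q$ gives $qm\log(qm)=o(d)$. Hence $\log n=(1+o(1))d$ and $\log\log n=(1+o(1))\log m$. Substituting into (6) proves the theorem. ∎

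### C.5. Proof of Theorem 4.4(b)

Take a symmetric bipyramid over a regular $(d-1)$-simplex with node set $C$, so that $|C|=d$. At its two apexes, build caps with base $C$ and parities $c_1,c_2$. Call the result $Q_c$. For $d=3$ this is Example 1. No proper face meets both caps, and an odd permutation of $C$ is an isometry that flips both parities.

*The polytopes $Q_{00}$ and $Q_{01}$ are not isomorphic.* Let $\mu$ be the number of nodes in a cap. Deleting the clique $C$ leaves two components with $\mu$ nodes each. Any other clique of $d$ nodes avoids one cap and misses a node of $C$. That node has a neighbor in the avoided cap, so deleting this clique leaves a component with more than $\mu$ nodes.

An isomorphism must therefore preserve $C$ and permute the caps. By Lemma B.1(ii), it preserves $c_1+c_2$.

*They are indistinguishable.* Let $X^c$ now denote the value of a tensor on $Q_c$, and write $\{u,u'\}=\{1,2\}$. We show by induction along a network of type $(1,d-1)$ that
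$$X^c(s)=X^{c+u}(s)\quad\text{whenever no face of $s$ meets cap $u$.}\tag{7}$$
Only pooling, $X(s)=\sum_\delta Y(s,\delta)$, needs an argument. The terms in which $\delta$ avoids cap $u$ agree by induction.

Suppose that some term with $\delta$ meeting cap $u$ is non-zero on $Q_c$ or on $Q_{c+u}$. Then $(s,\delta)$ is a chain with at most $d-1$ distinct faces. The faces of $s$ avoid cap $u$, so they are proper subsets of $\delta$. Since $\delta$ avoids cap $u'$, they lie in $C$.

Thus $s$ is a chain of at most $d-2$ subsets of $C$, and it cuts $C$ into at most $d-1$ cells. Some transposition $\tau$ of $C$ therefore fixes $s$. For every $\delta$ meeting cap $u$, the tuple $(s,\delta)$ avoids cap $u'$, so
$$Y^c(s,\delta)=Y^{c+u'}(s,\delta)=Y^{c+u}(s,\tau\delta).$$
Summing over these $\delta$ proves (7). The case of the empty tuple gives the theorem. ∎

**Remark C.2.** The same pair is indistinguishable at type $(1,d-2)$ even if the layers (1) are allowed as single operations. To verify (7) for such a layer, we may assume that $s$ is a chain of at most $d-2$ faces, since otherwise the mask vanishes. Choose a transposition $\tau$ of $C$ that preserves the intersections of these faces with $C$.

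Terms in which $s'$ avoids cap $u$ agree by induction. A chain $s'$ that meets cap $u$ avoids cap $u'$, so it shares with $s$ only nodes of $C$. Hence $w(s,s')=w(s,\tau s')$. Also $X^c(s')=X^{c+u'}(s')=X^{c+u}(\tau s')$. The two sums therefore agree.
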